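# The Limits of Preconditioning in Asymmetric Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Shen, Chi and Ma proved that ScaledGD(λ), started from a small random initialization, recovers a positive semidefinite matrix of unknown rank in a number of iterations polylogarithmic in the condition number $\kappa$. They asked for an extension to two factors. We show that this extension is false. Given $m\ge n\,\mathrm{poly}(\kappa)$ Gaussian measurements of a suitable rank-two matrix, the two-factor iteration keeps a relative error $\Omega(n/m)$ for $\Omega(\kappa)$ iterations. This holds at every width and for every sufficiently small initialization scale, on data that the one-factor iteration solves in polylogarithmic time. The cause is a single step that inflates both factors and freezes their leading singular vectors. Under full observation, we find a transition at twice the true rank. Every even width below it needs $\Omega(\kappa)$ iterations, while every width at or above it converges in logarithmic time for most initialization scales.

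## 1 Introduction

Matrix sensing asks for a rank-$r_\star$ matrix $M_\star\in\mathbb R^{n\times n}$ given $m$ linear measurements $y=\mathcal A(M_\star)$. Gradient descent on factors of width $r\ge r_\star$ is cheap per iteration, but slow when $M_\star$ is ill-conditioned.

For positive semidefinite $M_\star$, Xu, Shen, Chi and Ma [1] removed this slowdown. Their method, ScaledGD(λ), fits $XX^\top$ using the preconditioner $(X^\top X+\lambda I)^{-1}$. Its guarantee has three features.

- **Speed.** Relative error $\varepsilon$ takes $O(\log\kappa\log(\kappa n)+\log(1/\varepsilon))$ iterations.
- **Sample size.** The requirement $m\gtrsim nr_\star^2\,\mathrm{poly}(\kappa)$ does not involve $r$.
- **Accuracy.** Any $\varepsilon$ can be reached by shrinking the initialization.

A general matrix needs two factors, $LR^\top$. This case is the first open direction listed in [1], whose authors expected their analysis to extend. We therefore ask:

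> *Does ScaledGD(λ) keep its guarantee when the two factors are trained separately?*

### 1.1 Our contributions: a preview

**Theorem 1 (informal).** *Take a constant step size, damping $\lambda\asymp\sigma_{\min}(M_\star)$, any sufficiently small initialization scale, and $m\ge n\kappa^C$ Gaussian measurements. There is a rank-two matrix of condition number $\kappa$ on which two-factor ScaledGD(λ) satisfies*
$$\|L_tR_t^\top-M_\star\|\gtrsim \frac nm\|M_\star\|\qquad\text{for all }t\le c\kappa .$$
*This has at least constant probability at every width $r\ge2$, and probability $1-Ce^{-cr}$ at large widths.*

The hard matrix is positive semidefinite, so the theorem of [1] applies to the same data. The table also lists our results for full observation.

| factors | observations | width | iterations | reference |
|---|---|---|---|---|
| one | Gaussian | $r\ge r_\star$ | $O(\log\kappa\log(\kappa n)+\log\frac1\varepsilon)$ | [1] |
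| two | Gaussian | every $r\ge r_\star=2$ | $\Omega(\kappa)$ if $\varepsilon<cn/m$ | Corollary 1 |
| two | full | even $r<2r_\star$ | $\Omega(\kappa)$ if $\varepsilon<1/(2\kappa)$ | Theorem 3 |
| two | full | $r\ge2r_\star$ | $O(\log\frac{\kappa n}\varepsilon)$ for most scales | Theorem 4 |

### 1.2 Related work

**Preconditioning.** ScaledGD is due to Tong, Ma and Chi [2]. Its damped two-factor form is used in Riemannian preconditioned LoRA [3]. The sensing guarantees in [2, 4–7] start near the solution and use restricted isometry at the order of the search rank. Jia et al. [8] study randomly initialized undamped iterations for matrix factorization. We know of no earlier lower bound for the damped two-factor method.

**Small initialization.** Stöger and Soltanolkotabi [9] compared the first iterations to a power method. Our Phase I borrows this idea, as does [1]. Unpreconditioned gradient descent does extend to two factors, with polynomial dependence on $\kappa$ [10, 11].

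**Slow convergence and lazy training.** Overparameterization can make gradient descent sublinear [12, 13], and its implicit bias depends on the initialization [14]. Chizat, Oyallon and Bach [15] showed that a model with large scale and small output behaves like its linearization. We show that the preconditioner can create this lazy regime from a tiny initialization.

## 2 Problem formulation

### 2.1 Model and algorithm

Let $\kappa$ be the ratio of the extreme nonzero singular values of $M_\star$. This is the square of the $\kappa$ in [1]. We write $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for vector length. Put
$$E_t=L_tR_t^\top-M_\star,\qquad G_t=\mathcal A^*\mathcal A(E_t),\qquad H(R)=(R^\top R+\lambda I)^{-1}.$$
Two-factor ScaledGD(λ) is the iteration
$$L_{t+1}=L_t-\eta G_tR_tH(R_t),\qquad R_{t+1}=R_t-\eta G_t^\top L_tH(L_t).\tag{1}$$
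The entries of $L_0,R_0\in\mathbb R^{n\times r}$ are independent $\mathcal N(0,\alpha^2/r)$, and $2\le r\le n$. Throughout, $\eta\in(0,1/2]$ is fixed, and constants may depend on it.

### 2.2 The overshoot factor

While the iterates are small, a singular value $\sigma$ amplifies them to the scale
$$s_t=\alpha(1+g)^t,\qquad g=\eta\sigma/\lambda .$$
Let $T$ be the unique integer for which $z=s_T/\sqrt\lambda$ lies in $[(1+g)^{-1/2},(1+g)^{1/2})$. The *overshoot factor* of $\sigma$ is
$$h=\frac{g}{(z+z^{-1})^2}\le \frac g4 .$$
We will see that step $T+1$ throws both factors to size about $\sqrt{\eta\sigma h}$.

**Proposition 1.** *(a) If $\lambda\le\eta$ and $\log(\sqrt\lambda/\alpha)\ge3\log^2(1+2\eta/\lambda)$, then some $\sigma\in[1,2]$ has $z=1$ and $h=g/4$.*

*(b) If $g\ge1$ and $\log\alpha$ is uniform on an interval of length $\log(1+g)$, then $h\ge g^\vartheta/8$ with $\vartheta$ uniform on $[0,1]$.*

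*Proof.* (a) The continuous function $\sigma\mapsto\log(\sqrt\lambda/\alpha)/\log(1+\eta\sigma/\lambda)$ drops by at least $3\log(3/2)>1$ on $[1,2]$, so it takes an integer value.

(b) Put $1-\vartheta=|\log z^2|/\log(1+g)$, which is uniform on $[0,1]$. Then $(z+z^{-1})^2\le4(1+g)^{1-\vartheta}$. ∎

## 3 Main results

### 3.1 The overparameterized sensing setting

Let $M_\star=\sigma p_1q_1^\top+\tau p_2q_2^\top$, with orthonormal pairs $p_i$, $q_i$ and $0\le\tau\le\sigma$. Let $\mathcal D=\mathcal A^*\mathcal A-\mathcal I$.

**Assumption 1.** For some $\delta>0$ and $\nu\in(0,1]$:

1. $\|\mathcal D(Z)\|\le\delta\|Z\|_*$ for all $Z$.
2. Both of the following vectors have length at least $\nu\delta$:
$$a_L=\sigma^{-1}(I-p_1p_1^\top-p_2p_2^\top)\mathcal D(M_\star)q_1,\qquad a_R=\sigma^{-1}(I-q_1q_1^\top-q_2q_2^\top)\mathcal D(M_\star)^\top p_1 .$$

Part 1 follows by polarization from the rank-two restricted isometry property with constant $\delta$. Part 2 says that the spectral estimate of the leading singular vectors has its typical error.

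**Lemma 1.** *Let $m\ge n$, and let the sensing matrices $A_i$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-Ce^{-cn}$, Assumption 1 holds with $\delta=C_0\sqrt{n/m}$ and universal constants $C_0\ge1$ and $\nu$.*

*Proof.* For fixed unit vectors, $\langle\mathcal D(pq^\top),p'q'^\top\rangle$ is an average of $m$ independent centered subexponential variables. Bernstein's inequality and a $1/8$-net in each of the four vectors give part 1.

The vector $(I-p_1p_1^\top-p_2p_2^\top)A_iq_1$ is independent of $y$. Given $y$, therefore, $a_L$ is an isotropic Gaussian in dimension $n-2$ with coordinate variance $|y|^2/(m\sigma^2)$. Concentration of $|y|$ and of this Gaussian gives $|a_L|\ge\frac12\sqrt{n/m}$. The same argument applies to $a_R$. ∎

**Theorem 2.** *There are $c,C>0$, depending only on $\eta$ and $\nu$, with the following property. Suppose Assumption 1 holds, let $g,T,h$ correspond to $\sigma$, and assume*
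$$g\ge C,\qquad\tau\le\frac{\lambda}{2\eta},\qquad\delta\le g^{-C},\qquad\alpha\le\sqrt\sigma\,(\delta/n)^3 .$$
*Then, with probability at least $\pi_r=\max\{c,1-Ce^{-cr}\}$ over the initialization,*
$$\|E_t\|\ge\nu^2\delta^2\sigma/16\qquad\text{for all }t\le ch .$$
*If also $\tau=0$, $h\ge C$ and $T\le cg$, the bound holds for all $t\le\delta^{-c}$.*

The next two corollaries concern the Gaussian design, with
$$\kappa\ge C,\qquad m\ge n\kappa^C,\qquad\alpha\le\min\{(nm)^{-3/2},e^{-C\log^2\kappa}\}.\tag{2}$$
These conditions have the form required in [1] for an accuracy below $n/m$. Call a fixed matrix *hard* if, with probability at least $(1-Ce^{-cn})\pi_r$,
$$\|E_t\|\ge c\,(n/m)\|M_\star\|\qquad\text{for all }t\le c\kappa .$$

**Corollary 1.** *Fix a constant $c_\lambda\ge4\eta$ and let $\lambda=c_\lambda/\kappa$. Under (2), the matrix $\sigma(e_1e_1^\top+\kappa^{-1}e_2e_2^\top)$ is hard for some $\sigma\in[1,2]$.*

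**Corollary 2.** *Fix a constant $b\ge1$. Under (2), for every $\lambda\ge\kappa^{-b}$, some rank-one matrix with norm in $[1/\kappa,2]$ is hard.*

**Comparison with [1].** Symmetrizing the $A_i$ leaves the data of Corollary 1 unchanged and gives the Gaussian design of [1]. For suitable small constants $c_\lambda$ and $\eta$, [1, Theorem 2] then applies. At accuracy $\varepsilon=\kappa^{-O(1)}$, with $n$ and $m$ polynomial in $\kappa$, one factor needs $O(\log^2\kappa)$ iterations and two factors need $\Omega(\kappa)$.

**Tuning.** The bounds hold at every iterate in the stated range, so early stopping does not help. By Corollary 2, no damping $\lambda\ge\kappa^{-b}$ is fast on all matrices with singular values in $[1/\kappa,2]$. Nor is the slowdown confined to special $\sigma$: by Proposition 1(b), a random scale $\alpha$ costs $\kappa^{\vartheta}$ iterations up to constants, with $\vartheta$ uniform on $[0,1]$.

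### 3.2 The fully observed setting

Now let $\mathcal A^*\mathcal A=\mathcal I$, so that part 2 of Assumption 1 fails. Constants here may also depend on $r$, on $b\ge1$, and on a failure probability $\zeta\in(0,1)$.

**Theorem 3.** *Let $r=2k$ with $r_\star\le r<2r_\star$. Let $M_\star$ have $k$ singular values equal to $\sigma$ and $r_\star-k$ equal to $\sigma/\kappa$. Suppose*
$$\kappa\ge C,\qquad\kappa^{-b}\le\lambda/\sigma\le\kappa^{-1},\qquad\log(\sqrt\sigma/\alpha)\ge C(\log^2\kappa+\log n).$$
*Then, with probability at least $1-\zeta$, we have $\|E_t\|\ge\sigma/(2\kappa)$ for all $t\le c\kappa h/g$.*

By Proposition 1(a), this horizon is $\Omega(\kappa)$ in the worst case.

**Theorem 4.** *Let $r\ge2r_\star$, and let $M_\star$ be any rank-$r_\star$ matrix of norm one. Suppose $\alpha\le\varepsilon\lambda^2/n$ with $\varepsilon,\lambda\in(0,1)$, and that every nonzero singular value has overshoot factor at least $C\log(1/\alpha)$. Then, with probability at least $1-\zeta$, we have $\|E_N\|_F\le\varepsilon$ for some $N\le C\log(1/\alpha)$.*

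For $\lambda=\kappa^{-2}$, Proposition 1(b) shows that the overshoot condition excludes only a fraction $O(\log\log(1/\alpha)/\log\kappa)$ of the values of $\log\alpha$. Thus Theorems 3 and 4 can apply to the same matrix and parameters, with only the width changed.

## 4 Analysis

### 4.1 Preliminaries: a certificate of error

Rescale so that $\sigma=1$. Then $g=\eta/\lambda$, and we put
$$x=\sqrt{\eta h}=\frac{\eta s_T}{s_T^2+\lambda},\qquad\text{so that}\quad1\lesssim x^2\lesssim1/\lambda .$$
A prime denotes the next iterate. Every estimate for $L$ has a mirror image for $R$, which we use without comment. We will use
$$0\preceq\Pi(R):=R^\top RH(R)=I-\lambda H(R)\preceq I,\qquad RH(R)=(RR^\top+\lambda I)^{-1}R,$$
and $\|RH(R)\|\le\lambda^{-1/2}$. Deleting rows of total Frobenius norm $w$ changes $H(R)$ by at most $w^2/\lambda^2$.

For Theorem 2, choose coordinates with $p_i=q_i=e_i$, and view $a_L,a_R$ as vectors in $\mathbb R^{n-2}$. Let $u,v$ be the first rows of $L,R$, and let $X,Y$ be their rows $3,\dots,n$.

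**Proposition 2.** *For vectors $\bar a_L,\bar a_R$ of length at most one, put $F_L=X-\bar a_Lu$ and $F_R=Y-\bar a_Rv$. Then*
$$\|E\|\ge\tfrac12\big(|\bar a_L||\bar a_R|-\|F_L\|\|F_R\|\big).$$

*Proof.* The matrices $\Phi_L=[-\bar a_L,0,I]$ and $\Phi_R=[-\bar a_R,0,I]$ have norm at most $\sqrt2$, and $\Phi_LE\Phi_R^\top=F_LF_R^\top-\bar a_L\bar a_R^\top$. ∎

### 4.2 Proof roadmap

- **Phase I: overshoot.** At first $u+v$ is multiplied by $1+g$ and $u-v$ by $1-g$. These have almost the same modulus, so alignment would take about $g$ steps. Before it occurs, both factors jump to size $x$, with leading singular vectors tilted by $a_L$ and $a_R$.
- **Phase II: orthogonalization.** The iteration fits $\langle u,v\rangle\approx1$ by rotating $u$ and $v$ slightly. Both stay large, and the tilts survive.
- **Phase III: stagnation.** For order $x^2$ further steps, $F_L$ and $F_R$ remain too small to cancel the product of the tilts.

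### 4.3 Phase I: overshoot

This lemma also serves Theorem 3. In its own singular bases, write $\widehat M=\mathcal A^*\mathcal A(M_\star)=\mathrm{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of size $k$. In the same bases, split $L=[U;U^\perp]$ and $R=[V;V^\perp]$. Put
$$W=[U;V],\qquad w=\max\{\|U^\perp\|_F,\|V^\perp\|_F\},\qquad\omega=\sqrt n\,(\alpha/\lambda)^{1/(2b)}.$$

**Lemma 2.** *Fix $k,K,b\ge1$ and let $g$ be large. Assume part 1 of Assumption 1 with $0\le\delta\le\lambda$, and*
$$\|\Sigma_1-I\|\le2\delta,\qquad\|\Sigma_2\|\le g^{-1/b},\qquad\omega\le\lambda^2/\sqrt n .$$
*Suppose $W_0/\alpha$ has its $2k$ singular values in $[1/K,K]$ and $w_0\le K\alpha\sqrt n$. Then, for a constant $c_0>0$:*

*(a) $\|L_tR_t^\top\|\lesssim1/h$ for $t\le\min\{T,c_0g\}$.*

*(b) If $T\le c_0g$, then $(\hat U,\hat V)=(U_T,V_T)/s_T$ is within $O(T/g)$ of $(U_0,V_0)/\alpha$ or of $(V_0,U_0)/\alpha$. At $t_0=T+1$,*
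$$U_{t_0}=x(1+z^2)(z^2\hat V\hat V^\top+I)^{-1}\hat V+O(1/x),\qquad w_{t_0}\lesssim(g\omega+\delta)/x .$$

The proof is in Appendix A.

### 4.4 Phase II: orthogonalization

Return to Theorem 2, so that $k=1$. Let $\gamma\le c_0$ be a small constant. Implied constants will not depend on $\gamma$. Define the event
$$\mathcal E=\Big\{|U_0|,|V_0|\in[\alpha/2,2\alpha],\quad|\langle U_0,V_0\rangle|\le\gamma\alpha^2,\quad w_0\le2\alpha\sqrt n\Big\}.$$
Rotation invariance and Gaussian concentration give $\mathbb P(\mathcal E)\ge\pi_r$ for $r\ge2$.

On $\mathcal E$, Lemma 2 applies with $b=1$ and $K=3$. Indeed, $\|\widehat M-M_\star\|\le2\delta$, $\tau+2\delta\le1/g$, and $\omega\le\delta\lambda/n$.

Let $N=\lceil8\eta^{-1}\log(1/\lambda)\rceil$. If $\tau=0$, replace $N$ by $\max\{N,\lceil\delta^{-c}\rceil\}$. Put $t_1=t_0+N$.

**Lemma 3.** *Assume $\mathcal E$, $h\ge1/\gamma$ and $T\le\gamma g$. Let $t\in[t_0,t_1]$, and suppose that $t=t_1$ or $\|E_t\|\le\delta$. Then there are $\bar a_L,\bar a_R$ within $O(\gamma\delta)$ of $a_L,a_R$ such that, at time $t$,*
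$$\|F_L\|,\|F_R\|\lesssim\delta/x .$$
*Moreover, at time $t_1$ we have $|u|,|v|\in[x/4,4x]$ and $\|E\|_F\le\tau+\lambda^2$, and rows $2,\dots,n$ of each factor have Frobenius norm at most $\lambda^2$.*

The proof is in Appendix B.

### 4.5 Phase III: stagnation

**Lemma 4.** *In the setting of Lemma 3, keep the vectors $\bar a_L,\bar a_R$ from time $t_1$. There is a constant $c_1>0$ such that, for $t_1\le t\le t_1+c_1x^2$,*
$$\|F_{L,t}\|^2,\ \|F_{R,t}\|^2\lesssim\delta^2\,\frac{1+t-t_1}{x^2}.$$

The proof is in Appendix C.

### 4.6 Proofs of the main results

*Proof of Theorem 2.* Work on $\mathcal E$ and take $c<\gamma$. If $h<1/\gamma$, the claim concerns only $t=0$, where it is clear.

Otherwise Lemma 2(a) gives $\|E_t\|\ge1/2$ for $t\le\min\{T,\gamma g\}$. If $T>\gamma g$, this finishes the proof.

Let $T\le\gamma g$. At any $t\in[t_0,t_1+ch]$ with $\|E_t\|\le\delta$, Lemmas 3 and 4 give
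$$|\bar a_L|,|\bar a_R|\ge\nu\delta/2,\qquad\|F_L\|\|F_R\|\le O(\gamma+c)\,\delta^2\le\nu^2\delta^2/8,$$
once $\gamma$ and $c$ are small. Proposition 2 yields the claimed bound. When $\tau=0$, we have $t_1\ge\delta^{-c}$, which gives the last assertion. ∎

*Proof of Corollary 1.* Choose $\sigma$ by Proposition 1(a). Then $h=g/4\asymp\kappa$ and $\tau\le2/\kappa\le\lambda/(2\eta)$. Lemma 1 and (2) supply the other hypotheses of Theorem 2. ∎

*Proof of Corollary 2.* Let $c_2$ be a small constant. Suppose first that $\lambda\log(1/\alpha)<c_2$. Take $\tau=0$ and choose $\sigma$ by Proposition 1(a). Then $g$ is large, $g\le\kappa^b$, $h=g/4$, and $T\le\log(1/\alpha)\le c_2g/\eta$. The last assertion of Theorem 2 applies, and $\delta^{-c}\ge\kappa$ by (2).

Otherwise take $\tau=0$ and $\sigma=1/\kappa$. Let $\mu_t=\max\{\|L_t\|_F,\|R_t\|_F\}$. While $\mu_t^2\le\sigma/2$, we have $\|E_t\|\ge\sigma/2$ and $\|G_t\|\le3\sigma$, so
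$$\mu_{t+1}\le(1+3\eta\sigma/\lambda)\mu_t .$$
With probability at least $1-2e^{-cn}$, we have $\mu_0\le2\alpha\sqrt n\le\sqrt{\alpha\sigma/2}$. The error bound therefore persists for all $t\le\kappa\lambda\log(1/\alpha)/(6\eta)$, which is $\Omega(\kappa)$. ∎

Theorems 3 and 4 are proved in Appendix D.

## 5 Discussions

With one factor, an overshoot raises the loss and must be undone. With two factors it can persist in nearly orthogonal rows, and it then locks in the error of the spectral estimate. Our results leave the following open.

- **Other updates.** We treat simultaneous updates, independent initial factors, and a fixed step size and damping. A guarantee like that of [1] must change something in this setup.
- **Upper bounds for sensing.** We do not prove that $\Omega(\kappa)$ is attained. Also, for $\lambda\ll\sigma_{\min}(M_\star)$, Theorem 2 covers only rank-one matrices.
- **Full observation.** Odd widths below $2r_\star$, and the scales excluded in Theorem 4, are not covered.

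## Appendix A. Proof for Phase I

Let $\mu_t=\max\{\|L_t\|_F,\|R_t\|_F\}$ and $\bar w_t=K\alpha\sqrt n(1+g\|\Sigma_2\|)^t$. The definition of $T$ gives
$$\lambda\le s_T\le1,\qquad s_{T-1}\lesssim\lambda,\qquad s_T/x=(1+z^2)/g\le1/h .$$
In particular, $s_T\lesssim1/x$. For large $g$ we have $1+g\|\Sigma_2\|\le(1+g)^{1-1/(2b)}$. Hence
$$\bar w_t\le K\min\{\sqrt n\,s_t,\ \omega s_T\}\qquad(t\le T).\tag{3}$$

Rewrite (1) as
$$L'=L(I-\eta\Pi(R))+\eta\widehat MRH(R)-\eta\mathcal D(LR^\top)RH(R).\tag{4}$$
Since $\eta H(R)=g(I-\Pi(R))$ and $\|\Pi(R)\|\le\mu^2/\lambda$,
$$\|U'-U-gV\|_F\lesssim g\delta\|V\|_F+g\mu^3/\lambda,\qquad w'\le(1+g\|\Sigma_2\|)w+g\delta\mu^3.\tag{5}$$

**Before the jump.** We show by induction that $\|W_t\|\le2Ks_t$ and $w_t\le\bar w_t+s_t$ for $t\le\min\{T,c_0g\}$. If this holds before time $t$, then (3) gives
$$\sum_{j<t}\frac{\mu_j^3}{s_j}\lesssim\sum_{j<t}(s_j^2+\sqrt n\,\bar w_j^2)\lesssim\lambda^2+g\sqrt n\,\omega^2\lesssim\lambda^2 .$$
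Unrolling the second bound of (5) yields $w_t\le\bar w_t+O(\delta\lambda^2s_t)$. The first bound yields
$$\|U_{j+1}/s_{j+1}-V_j/s_j\|_F\lesssim g^{-1}+\delta+\mu_j^3/(\lambda s_j).$$
Summing shows that $W_t/s_t$ is within $O(t/g)$ of $W_0/\alpha$, with the blocks swapped when $t$ is odd. For small $c_0$, this closes the induction and keeps the singular values of $W_t/s_t$ in $[1/(2K),2K]$. Also $\mu_t\lesssim s_T\lesssim1/x$, which proves (a).

**The jump.** At time $T$ we have $w_T\lesssim(\omega+\delta\lambda^2)s_T\lesssim\lambda^2s_T$, and
$$\eta V_TH(V_T)=x(1+z^2)(z^2\hat V\hat V^\top+I)^{-1}\hat V=O(x).$$
Therefore $V_TH(R_T)=V_TH(V_T)+O(\lambda^2s_T)$ and $\|R_TH(R_T)\|_F\lesssim x$. Equation (4) now gives
$$U_{T+1}=\eta V_TH(V_T)+O(s_T+\delta x),\qquad w_{T+1}\lesssim gw_T+\delta s_T^2x .$$
Using $s_T\lesssim1/x$ and $\delta x^2\lesssim1$ proves (b). ∎

## Appendix B. Proof for Phase II

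Let $\Lambda=\max\{1/\lambda,N,(1+g\tau)^N\}$. Since $g\tau\le1/2$, choosing $C$ large and $c$ small makes $\delta$ smaller than any required fixed power of $1/\Lambda$. The notation $O^*(\cdot)$ hides fixed powers of $\Lambda$. Put
$$\rho=\langle u,v\rangle-1,\qquad\xi=Xv^\top,\qquad v^\dagger=\frac{v}{|v|^2+\lambda},\qquad u^\dagger=\frac{u}{|u|^2+\lambda}.$$

**Step 1: the state at $t_0$.** By the Weyl and Wedin perturbation bounds, the top singular triple of $\widehat M$ satisfies $\hat\sigma=1+O(\delta)$ and $\hat p,\hat q=e_1+O(\delta)$. Since $\hat p=\widehat M\hat q/\hat\sigma$, its last $n-2$ entries equal $a_L+O(\delta^2)$.

Lemma 2 gives $L_{t_0}=\hat pU_{t_0}+O(\delta/x)$ in Frobenius norm. The scalar $(1+z^2)/(z^2|\hat V|^2+1)$ lies between $1$ and $|\hat V|^{-2}$, and $x^{-2}\lesssim\gamma$. So at time $t_0$,
$$|u|,|v|\in[x/3,3x],\qquad|\rho|\lesssim\gamma x^2,\qquad X=a_Lu+O(\delta/x).\tag{6}$$
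Let $\tilde w$ be the larger of the Frobenius norms of rows $2,\dots,n$ of the two factors. Then $\tilde w_{t_0}\lesssim\delta x$.

**Step 2: the first rows.** We show by induction on $[t_0,t_1]$ that
$$|u|,|v|\in[x/4,4x],\qquad|\rho|\le\sqrt\gamma\,x^2,\qquad\tilde w\le\delta\Lambda^4 .$$
These bounds imply
$$E=\rho e_1e_1^\top-\tau e_2e_2^\top+O^*(\delta),\qquad RH(R)=e_1v^\dagger+O^*(\delta),\qquad\Pi(R)=v^\top v^\dagger+O^*(\delta^2),$$
with errors in nuclear, Frobenius and spectral norm respectively.

By (1), $\tilde w'\le(1+g\tau)\tilde w+O(\delta\Lambda)$. Hence $\tilde w\lesssim\delta\Lambda^3$. Equation (1) also gives
$$u'=u-\eta\rho v^\dagger+O^*(\delta),\qquad X'=X-\eta(\xi+\psi)v^\dagger+O^*(\delta^2).\tag{7}$$
Here $\psi$ consists of the last $n-2$ entries of $\mathcal D(E)e_1$, so $|\psi|\le\delta(|\rho|+\tau)+O^*(\delta^2)$.

Taking the inner product of the updates for $u$ and $v$,
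$$\rho'=\rho\big(1-\eta\langle v,v^\dagger\rangle-\eta\langle u,u^\dagger\rangle+\eta^2\rho\langle u^\dagger,v^\dagger\rangle\big)+O^*(\delta).$$
The bracket equals $1-2\eta+O(\lambda+\gamma)$, so its modulus is at most $1-\eta$. Thus
$$|\rho_t|\lesssim(1-\eta)^{t-t_0}\gamma x^2+O^*(\delta),\qquad\sum_t|\rho_t|\lesssim\gamma x^2,\qquad|u_t-u_{t_0}|\lesssim\gamma x .\tag{8}$$
This closes the induction.

**Step 3: the tilt survives.** Write $\xi'=X'v^\top+X'(v'-v)^\top$. By (7),
$$|\xi'|\le(1-\eta/2)|\xi|+O\big(\delta|\rho|+\delta\tau+\|X'\||\rho|/x\big)+O^*(\delta^2).\tag{9}$$
Let $\bar X_t=\max_{t_0\le j\le t}\|X_j\|$. We have $|\xi_{t_0}|\lesssim\gamma\delta x^2$ and $N\tau\le1$. Summing (9) with the help of (8) gives
$$\sum_{j=t_0}^{t}(|\xi_j|+|\psi_j|)\lesssim\gamma x(\delta x+\bar X_t).$$
Then (7) gives $\|X_{t+1}-X_{t_0}\|\lesssim\gamma(\delta x+\bar X_t)$. For small $\gamma$, induction yields $\bar X_t\lesssim\delta x$. Together with (6) and (8), this gives $X_t=a_Lu_t+O(\gamma\delta x)$. So
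$$\bar a_L:=X_tu_t^\top/|u_t|^2=a_L+O(\gamma\delta).$$

**Step 4: the remainder.** Let $\mathcal P$ be the plane spanned by $u_{t_0},v_{t_0}$. By (7), the larger distance $d$ of $u,v$ from $\mathcal P$ satisfies
$$d'\le\big(1+O(|\rho|/x^2)\big)d+O^*(\delta).$$
By (8), it stays $O^*(\delta)$. Then (6) and (7) show that the part of $X_t$ orthogonal to $\mathcal P$ is $O(\delta/x)$.

The rows $u_t,v_t$ are nearly orthogonal and have length of order $x$. Their span is therefore within $O^*(\delta)$ of $\mathcal P$, and the part of $F_L$ orthogonal to this span is also $O(\delta/x)$. Within the span,
$$F_Lu^\top=0,\qquad F_Lv^\top=\xi-(1+\rho)\bar a_L .$$
Hence
$$\|F_L\|\lesssim(\delta+\delta|\rho|+|\xi|)/x .$$
If $\|E_t\|\le\delta$, then $|\rho|,|\xi|\le\delta$, since both are blocks of $E_t$. At $t=t_1$, (8), (9) and the choice of $N$ give $|\rho|\le\lambda^3$ and $|\xi|\lesssim\delta$. In both cases $\|F_L\|\lesssim\delta/x$. The remaining claims at $t_1$ follow from Step 2. ∎

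## Appendix C. Proof for Phase III

Let $A=LL^\top$ and $B=RR^\top$. We maintain the bounds
$$\|E\|_F\le\lambda/\eta,\qquad\|X\|_F,\|Y\|_F\le\lambda,\qquad\|A-A_{t_1}\|,\|B-B_{t_1}\|\le x\sqrt\lambda .\tag{10}$$
They hold at $t_1$ by Lemma 3.

**Consequences of (10).** Setting the block $XY^\top$ of $E$ to zero leaves a matrix of rank at most four. So $\|E\|_*\lesssim\lambda$, $\|\mathcal D(E)\|\lesssim\delta\lambda$ and $\|G\|\lesssim\lambda$. Also $\|R\|\lesssim x$. Treating the first two rows separately gives $\|RH(R)\|_F\lesssim\lambda^{-1/2}$.

Next, $|v|^2=B_{11}\gtrsim x^2$, and the rest of the first column of $B$ has length $O(x\sqrt\lambda)$. Thus $e_1=Rv^\top/|v|^2+O(\sqrt\lambda/x)$. Since $\|(B+\lambda I)^{-1/2}R\|\le1$, it follows that
$$|(B+\lambda I)^{-1/2}e_1|\lesssim1/x .\tag{11}$$

**Step 1: the error does not grow.** Let $\tilde E$ be the error after one step in which $G$ is replaced by $E$. Put $S_R=RH(R)R^\top$ and $S_L=LH(L)L^\top$, which lie between $0$ and $I$. Then
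$$\tilde E=E-\eta(ES_R+S_LE)+\eta^2\big(ERH(R)\big)\big(E^\top LH(L)\big)^\top .$$
If $E=0$, then $\tilde E=0$. Otherwise let $Q=\langle E,ES_R+S_LE\rangle\ge0$. Since $\eta\le1/2$,
$$\|E-\eta(ES_R+S_LE)\|_F^2\le\|E\|_F^2-2\eta Q+2\eta^2Q\le\|E\|_F^2-\eta Q .$$
Since $H^2\preceq H/\lambda$, the last term of $\tilde E$ has Frobenius norm at most $\eta^2Q/(2\lambda)$. Therefore
$$\|\tilde E\|_F\le\|E\|_F-\frac{\eta Q}2\Big(\frac1{\|E\|_F}-\frac\eta\lambda\Big)\le\|E\|_F .$$

Restoring $\mathcal D(E)$ changes each new factor by $O(\delta\sqrt\lambda)$ in Frobenius norm. Hence
$$\|E'\|_F\le\|E\|_F+O(\delta),\qquad\|X'\|_F\le\|X(I-\eta\Pi(R))\|_F+O(\delta)\le\|X\|_F+O(\delta).$$
There are $O(1/\lambda)$ steps, and $\tau\le\lambda/(2\eta)$. So the first two bounds in (10) persist.

**Step 2: the Gram matrices barely move.** We have
$$(R'-R)R^\top=-\eta G^\top(A+\lambda I)^{-1}(e_1e_1^\top+\tau e_2e_2^\top+E).$$
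By the mirror image of (11), this has norm $O(\sqrt\lambda/x+\lambda)$. Also $\|R'-R\|^2\lesssim\lambda\lesssim\sqrt\lambda/x$. Thus $\|B'-B\|\lesssim\sqrt\lambda/x$. For small $c_1$, the last bound in (10) persists for $c_1x^2$ steps.

**Step 3: the remainder grows only diffusively.** Recall that $F_L=\Phi_LL$, and note that $\Phi_LM_\star=-\bar a_Le_1^\top$. Equation (1) becomes
$$F_L'=F_L-\eta(F_LJ^\top+Z)J,$$
where
$$J=(B+\lambda I)^{-1/2}R,\qquad Z=\big(\bar a_Le_1^\top+\Phi_L\mathcal D(E)\big)(B+\lambda I)^{-1/2}.$$
Here $\|J\|\le1$. By (11), $\|Z\|\lesssim\delta/x+\delta\sqrt\lambda\lesssim\delta/x$.

For a unit vector $\phi$, put $f=\phi^\top F_L$, $f_1=fJ^\top$ and $f_2=\phi^\top Z$. Then
$$|f'|^2\le|f|^2-2\eta\langle f_1+f_2,f_1\rangle+\eta|f_1+f_2|^2=|f|^2+\eta(|f_2|^2-|f_1|^2).$$
So $\|F_L'\|^2\le\|F_L\|^2+O(\delta^2/x^2)$. Summing from $t_1$ proves Lemma 4. ∎

## Appendix D. Proofs for the fully observed setting

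### D.1 The dynamics of large rows

Let $W=[U;V]$ have linearly independent rows, with $U$ and $V$ of equal size. Let $P_U,P_V$ project onto their row spaces. Define
$$\mathsf n(W)=\max\{\|U\|,\|V\|\},\qquad\mathsf d(W)=\min\{\sigma_{\min}(U(I-P_V)),\ \sigma_{\min}(V(I-P_U))\},$$
and let $\mathsf c(W)$ be the cotangent of the smallest principal angle between the two row spaces. Then $\mathsf d/\sqrt2\le\sigma_{\min}(W)\le\mathsf d$. These functions and the projectors are Lipschitz on compact sets of such $W$.

**Lemma 5.** *The map $(U,V)\mapsto(U(I-\eta P_V),V(I-\eta P_U))$ preserves the row space of $W$. It does not increase $\mathsf n$, does not decrease $\mathsf d$, and multiplies $\mathsf c$ by at most $1-\eta$.*

*Proof.* The claim for $\mathsf n$ is clear. Choose orthonormal bases $u_j$ and $v_j$ of the two row spaces with $\langle u_i,v_j\rangle=c_j\mathbf 1_{i=j}$ and $c_j\in[0,1)$. The planes they span are mutually orthogonal.

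In one plane, the map sends $u,v$ to $u-\eta cv$ and $v-\eta cu$. These have squared length $\ell=1-(2\eta-\eta^2)c^2$ and inner product $c(1-2\eta+\eta^2c^2)$. They span area $(1-\eta^2c^2)\sqrt{1-c^2}>0$.

The squared distance from either vector to the line of the other is multiplied by $(1-\eta^2c^2)^2/\ell\ge1$. So $U(I-P_V)U^\top$ does not decrease in the semidefinite order. The cotangent is multiplied by $(1-2\eta+\eta^2c^2)/(1-\eta^2c^2)\in[0,1-\eta]$. ∎

### D.2 Proof of Theorem 3

Let $\sigma=1$. For a constant $K$, Lemma 2 applies with $\delta=0$ and probability at least $1-\zeta$.

Put $g_0=g/\kappa\ge\eta$, so that the horizon is $ch/g_0\le ch/\eta$. As in the proof of Theorem 2, Lemma 2(a) reduces the claim to times $t\ge t_0$, with $1/h$ and $T/g$ below a small constant.

By Lemma 2(b), $W_{t_0}/x$ has singular values in $[1/K_1,K_1]$ for a constant $K_1$. Also $w_{t_0}\le e^{-C_1\log^2\kappa}$, where $C_1$ can be made as large as we wish. Up to the horizon, we maintain
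$$\mathsf n(W/x)\le2K_1,\qquad\mathsf d(W/x)\ge1/(2K_1),\qquad w\le\lambda^2 .$$

**Large rows.** These bounds give $\Pi(R)=P_V+O(\lambda/h)$. By (4),
$$U'=U(I-\eta P_V)+O(1/x).$$
So $W/x$ follows the map of Lemma 5, up to $O(1/h)$ per step. For small $c$, the bounds on $\mathsf n$ and $\mathsf d$ persist. Moreover $\mathsf c'\le(1-\eta)\mathsf c+O(1/h)$. After $O(\log h)$ steps, therefore,
$$\|P_UP_V\|\lesssim1/h,\qquad\|P_{V'}-P_V\|\lesssim1/h .$$
Since $r=2k$, the principal planes fill $\mathbb R^r$. Hence $\|(I-P_U)(I-P_V)\|=\|P_UP_V\|\lesssim1/h$. This is where the width enters.

**Small rows.** These obey
$$(U^\perp)'=U^\perp(I-\eta\Pi(R))+g\Sigma_2V^\perp(I-\Pi(R)),$$
so $w'\le(1+g_0)w$ always. Let $a=\max\{\|U^\perp P_V\|_F,\|V^\perp P_U\|_F\}$. After the first $O(\log h)$ steps, the preceding estimates and $g_0\lambda\le1$ give
$$w'\le w+g_0\big(a+O(w/h)\big),\qquad a'\le(1-\eta)a+O\big((w+w')/h\big).$$
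Let $\bar w$ be the running maximum of $w$. After another $O(\log h)$ steps, $a\lesssim\bar w/h$, and from then on $\bar w'\le(1+O(g_0/h))\bar w$.

Up to the horizon, we conclude that $w\lesssim(1+g_0)^{O(\log h)}w_{t_0}$. This is at most $\lambda^2$ when $C_1$ is large, which closes the induction. Finally,
$$\sigma_{k+1}(LR^\top)\le w\|R\|\lesssim\lambda^{3/2},$$
which is below $1/(2\kappa)$. Since $\sigma_{k+1}(M_\star)=1/\kappa$, Weyl's inequality finishes the proof. ∎

### D.3 Proof of Theorem 4

Split the factors as in Section 4.3, now with $k=r_\star$. Since $\Sigma_2=0$, the quantity $w_t$ is nonincreasing. With probability at least $1-\zeta$, we have $w_0\lesssim\alpha\sqrt n$ and $W_0/\alpha$ has $2r_\star$ singular values in a fixed interval $[1/K,K]$. This uses $r\ge2r_\star$.

Let $g_i,T_i,h_i$ correspond to $\sigma_i$, and let $h_*=\min_ih_i$. Then $0\le T_i\le1+\log(1/\alpha)$.

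**Step 1: normalization.** Put $s_i(t)=\alpha(1+g_i)^t$ for $t\le T_i$, and $s_i(t)=\sqrt{\eta\sigma_ih_i}$ afterwards. Divide row $i$ of $U$ and $V$ by $s_i$ to obtain $\hat W=[\hat U;\hat V]$. Define diagonal matrices by
$$\beta_i=\frac{s_i^2}{s_i^2+\lambda},\qquad\varphi_i=\frac{s_i}{s_i'},\qquad\theta_i=\frac{\eta\sigma_is_i}{s_i'(s_i^2+\lambda)} .$$
Using $H(R)=H(V)(I-V^{\perp\top}V^\perp H(R))$, equation (4) becomes
$$\hat U'=\varphi\hat U(I-\eta\hat V^\top\beta Z)+\theta Z+O(w_0^2/\lambda),\qquad Z=(\hat V\hat V^\top\beta+I-\beta)^{-1}\hat V.\tag{12}$$
The error is uniform on compact sets of full-rank $\hat W$. The inverse exists for all $\beta_i\in[0,1]$, because the matrix has the same determinant as $\beta^{1/2}\hat V\hat V^\top\beta^{1/2}+I-\beta\succ0$.

We have $w_0^2/\lambda\lesssim1/h_*$. By direct substitution, $(\varphi_i,\theta_i,\beta_i)$ is within $O(1/h_*)$ of
$$(0,1,0)\ \text{ if }t<T_i,\qquad(0,1,\beta_i)\ \text{ if }t=T_i,\qquad(1,0,1)\ \text{ if }t>T_i .$$
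Call (12) with these values and no error term the *ideal step*.

**Step 2: the normalized rows stay well-conditioned.** Let $S=\{i:T_i<t\}$ and let $J$ be its complement. We omit hats in this step.

Suppose no $T_i$ equals $t$. The ideal step applies Lemma 5 to $W_S$ and sets $U_J'=V_J(I-P_{V_S})$. Let $P^\perp$ project onto the orthogonal complement of the rows of $W_S$. This projector is preserved, and $U_JP^\perp$ and $V_JP^\perp$ are exchanged. So
$$\Psi_S=\max\{\mathsf n(W_S),\ \mathsf n(W_J),\ 1/\mathsf d(W_S),\ 1/\sigma_{\min}(W_JP^\perp)\}$$
does not increase, where terms with empty index sets are omitted. The function $\Psi_S$ is locally Lipschitz, and its sublevel sets are compact sets of full-rank matrices.

Suppose instead that some $T_i$ equals $t$. We claim that the ideal step preserves full rank. Eliminating $Z_S$ in (12) shows that the rows of $U_J'=Z_J$ form a basis of $\mathrm{row}(V)\ominus\mathrm{row}(V_S)$. Also $U_S'=U_S(I-\eta\Pi_V)$, where $\Pi_V=V^\top\beta Z$. We have $0\preceq\Pi_V\preceq P_V$, by continuity from $\beta_i\in(0,1)$.

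A linear dependence among the new rows therefore reads
$$u(I-\eta\Pi_V)+v_\perp+v(I-\eta\Pi_U)+u_\perp=0,$$
with $u\in\mathrm{row}(U_S)$, $u_\perp\in\mathrm{row}(U)\ominus\mathrm{row}(U_S)$, and likewise for $v,v_\perp$. The two row spaces meet only in zero, so $u+u_\perp=\eta v\Pi_U$ and $v+v_\perp=\eta u\Pi_V$. Then $|u|\le\eta|v|\le\eta^2|u|$, and all four vectors vanish. This proves the claim. By continuity, such a step maps a compact set of full-rank matrices into another, uniformly in $\beta$.

There are at most $r_\star$ steps of the second kind. Between them, the true iteration raises $\Psi_S$ by $O(1/h_*)$ per step. Induction over these stretches gives constants $K_2,c_3$ such that $\hat W_t$ has singular values in $[1/K_2,K_2]$ for all $t\le c_3h_*$.

**Step 3: convergence.** For $t>\max_iT_i$, Lemma 5 gives $\mathsf c'\le(1-\eta)\mathsf c+O(1/h_*)$. The normalized residual
$$\hat E=\hat U\hat V^\top-\mathrm{diag}(\sigma_i/s_i^2)$$
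has norm $O(\mathsf c+1/h_*)$. It therefore falls below any required constant after $O(1)$ further steps.

Let $\Gamma=\mathrm{diag}(\lambda/s_i^2)=O(1/h_*)$. The update is
$$\hat U'=\hat U-\eta\hat E(\hat V\hat V^\top+\Gamma)^{-1}\hat V+O(w_0^2/\lambda).$$
Multiplying by its mirror image gives
$$\|\hat E'\|\le\big(1-2\eta+O(\|\Gamma\|+\|\hat E\|)\big)\|\hat E\|+O(w_0^2/\lambda)\le(1-\eta)\|\hat E\|+O(n\alpha^2/\lambda).$$
So $\|\hat E_N\|\lesssim n\alpha^2/\lambda$ for some $N\lesssim\log(1/\alpha)$, and $N\le c_3h_*$ by hypothesis. Since $s_i^2\lesssim1/\lambda$,
$$\|E_N\|_F\lesssim n\alpha^2/\lambda^2+\alpha\sqrt{n/\lambda}\lesssim\varepsilon\lambda^{3/2}.$$
This is at most $\varepsilon$, because $\lambda\le1/h_*$ is small. ∎
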